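# Zeros of the Blur Decide Whether One Training Image Suffices for Exactly Local Restoration in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eboli et al. (2020) bound the excess risk of a patch-based restoration method by a quantity as small as $(n|P|)^{-1/4}$, for $n$ training images with $|P|$ patches each. We determine when a gain in $|P|$ is possible. We keep their between-locality assumption and consider bounded pixels, a known convolutional degradation, white Gaussian noise, and degraded patches wide enough to cover the blur. Nothing else is assumed about the prior. For the pixelwise loss $|z-x|^\gamma$ with $1<\gamma<2$, the minimax excess risk has order $1/(n|P|)$ if the transfer function has no zero, and $1/n$ otherwise. The mean-squared error has the same two rates, but only a zero at frequency $0$ slows it down. For the worst loss with a Hölder embedding, the rates are $(n|P|)^{-1/2}$ without zeros and $n^{-1/2}$ with them. For the Euclidean loss, one zero forces an excess risk of at least $c/n$ however large the images are. This yields counterexamples to the general form of the bound of Eboli et al.

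## 1 Introduction

Patch-based restoration methods are often trained on a handful of images, on the grounds that each image supplies a great many patches. Suppose that a clean image $x$ is observed as

$$y=Bx+\varepsilon, \tag{1}$$

where $B$ is a known linear operator and $\varepsilon$ is noise. Eboli et al. [1] assume *between-locality*: the posterior law of a clean patch depends only on the matching degraded patch, and does so in the same way at every position. For an estimator trained on $m$ patches drawn from $n$ images, they bound the excess risk by a constant times

$$\Big(\frac1m+\frac{1+q}{|P|\,n}\Big)^{1/4}. \tag{2}$$

Here $|P|$ is the number of patches per image and $q$ measures the correlation between degraded patches. When $q$ is bounded, (2) says that one large image is enough.

We ask for the best bound that between-locality allows. We take $B$ to be a convolution with finite support, possibly with several channels so that decimation is covered. Pixels are bounded, the noise is white and Gaussian, and each degraded patch contains all the measurements that its clean patch influences. The minimax excess risk then has the following order in $n$ and $|P|$.

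| Zeros of the transfer function | Mean-squared error | $\lvert z-x\rvert^\gamma$, $1<\gamma<2$ | Worst loss with a Hölder embedding |
|---|---|---|---|
| None | $1/(n\lvert P\rvert)$ | $1/(n\lvert P\rvert)$ | $(n\lvert P\rvert)^{-1/2}$ |
| Some, but not at frequency $0$ | $1/(n\lvert P\rvert)$ | $1/n$ | $n^{-1/2}$ |
| One at frequency $0$ | $1/n$ | $1/n$ | $n^{-1/2}$ |

Denoising, box deblurring and upsampling belong to the first, second and third rows. There are three contributions.

- **A gain without mixing.** When $B$ has no zero, between-locality alone makes the patches of an image as useful as independent ones, up to a constant. No bound on $q$ and no smoothness of the prior is needed.
- **An obstruction from any zero.** With a zero, no estimator is uniformly consistent for the Euclidean loss from a fixed number of images. For a zero at a non-zero frequency, we show this on priors satisfying the hypotheses of [1, Thm. A.5], the general form of (2).
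- **An exception for the mean-squared error (MSE).** A new estimator attains $1/(n|P|)$ whenever frequency $0$ is not a zero. In the second row, one large image therefore suffices for $\gamma=2$ and for no $\gamma\in[1,2)$.

**Related work.** Three lines of research are close to this one.

*Structured prediction.* The bound (2) is derived from the analysis of Ciliberto, Bach and Rudi [2], which uses the loss embeddings of [3]. Faster rates under margin conditions [4] and minimax bounds for factor graphs [5] are known in terms of the number of independent examples. They involve no forward operator.

*Dependent samples.* Young [6] finds the effective sample size of an image, up to logarithms, under spatial mixing. An error floor of $1/n$ caused by effects shared within a subject is familiar from functional data [7]. The idea of replacing mixing by conditional centring comes from inference for Markov random fields [8]. Here the centring holds only given $Bx$, which is why the zeros of $B$ appear.

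*Learned restoration.* Weighting clean patches by their likelihood is the method of Levin and Nadler [9]. Nguyen et al. [10] derive such weights for general linear inverse problems. We use these weights and claim no novelty for them. The null space of $B$ is a known obstacle to learning from measurements alone [11], whereas our learner sees the clean images. We know of no earlier characterization of the operators for which patches can replace images, nor of the separation between losses in the second row.

## 2 Proposed framework

Fix integers $r\ge0$, $d\ge2$ and $w\ge d-1+r$, and set

$$K=\{-r,\dots,r\}^2,\quad D=\{0,\dots,d-1\}^2,\quad W=\{-w,\dots,w\}^2,\quad V=W+K .$$

Thus $D+K\subset W$. Patch positions range over $P=\{1,\dots,N\}^2$. A clean image $x\in\mathcal X$ has a pixel $x(i)\in[-1,1]^k$ at each site of $\Lambda=P+V$. The degraded image is given by (1) on $P+W$, with

$$(Bx)(j)=\sum_{t\in K}b_t\,x(j+t),\qquad b_t\in\mathbb R^{k'\times k}.$$

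The noise is independent of $x$ and has independent $\mathcal N(0,\sigma^2)$ coordinates, with $\sigma>0$. The transfer function and its zero set are

$$\widehat B(\omega)=\sum_{t\in K}b_te^{\mathrm i\omega\cdot t},\qquad \mathcal Z=\{\omega\in(\mathbb R/2\pi\mathbb Z)^2:\ \widehat B(\omega)\text{ is not injective on }\mathbb C^k\}.$$

For a grey-level blur, $k=k'=1$ and $\mathcal Z$ is the usual set of zeros.

### 2.1 Local priors and minimax risk

The patches at $p$ are $x_p=(x(p+i))_{i\in D}\in[\mathcal X]$ and $y_p=(y(p+j))_{j\in W}\in[\mathcal Y]$.

**Between-locality assumption [1].** There is a family $(\pi_v)_{v\in[\mathcal Y]}$ of laws on $[\mathcal X]$ such that, for each $p\in P$, the law of $x_p$ given $y$ is $\pi_{y_p}$.

Let $\mathcal L_N$ be the set of all priors on $\mathcal X$ with this property. Appendix B.1 constructs non-trivial members for every $B$. Given a loss $\ell$ on patches, a rule $\mathbf x:y\mapsto\mathbf x(y)\in\mathcal X$ has risk

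$$\mathcal E(\mathbf x)=\mathbb E\,\frac1{|P|}\sum_{p\in P}\ell(\mathbf x(y)_p,x_p).$$

An estimator $\widehat{\mathbf x}$ is a rule computed, possibly at random, from $B$, $\sigma$ and $n$ independent pairs $(x^{(l)},y^{(l)})$. It may use all their patches. We study

$$R_\ell(n,N)=\inf_{\widehat{\mathbf x}}\ \sup_{\rho\in\mathcal L_N}\Big(\mathbb E\,\mathcal E(\widehat{\mathbf x})-\inf_{\mathbf x}\mathcal E(\mathbf x)\Big).$$

Positive constants $c,C$, including those implicit in $\asymp$, may depend on $B,\sigma,d,w$ and $\ell$. They never depend on $n$, $N$ or the prior.

### 2.2 Construction of the estimator

For an array $v$ indexed by a set $S\subset P+W$, the Gaussian likelihood is proportional to

$$h_S(v,x)=\exp\Big(\sigma^{-2}\big(\langle v,(Bx)|_S\rangle-\tfrac12\|(Bx)|_S\|^2\big)\Big).$$

Arrays on $W$ or $V$ are identified with arrays on their translates. We insert the weights of [9, 10] into a patch energy of the form used in [1]:

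$$\alpha_{l,p}(v)=\frac{h_{p+W}(v,x^{(l)})}{\sum_{l',p'}h_{p'+W}(v,x^{(l')})},\qquad \widehat\Omega(z\mid v)=\sum_{l=1}^n\sum_{p\in P}\alpha_{l,p}(v)\,\ell(z,x^{(l)}_p),$$

$$\widehat{\mathbf x}(y)\in\operatorname*{arg\,min}_{z\in\mathcal X}\ \sum_{p\in P}\widehat\Omega(z_p\mid y_p). \tag{3}$$

This estimator gives all our upper bounds except the one for the MSE in the second row of the table, which uses Section 4.

## 3 Statistical Guarantees

The rates are expressed through two effective sample sizes:

$$T=\begin{cases}n|P|&\text{if }\mathcal Z=\emptyset,\\ n&\text{otherwise,}\end{cases}\qquad\qquad T_0=\begin{cases}n|P|&\text{if }0\notin\mathcal Z,\\ n&\text{otherwise.}\end{cases}$$

For patches $z$ and $x$, let $\ell^{(\gamma)}(z,x)=\|z-x\|_\gamma^\gamma$. The MSE is $\ell^{(2)}$, and the Euclidean loss is $\|z-x\|_2$.

**Theorem 3.1 (Power losses).** *For all $n,N\ge1$,*

$$R_{\ell^{(2)}}(n,N)\asymp\frac1{T_0},\qquad\text{and}\qquad R_{\ell^{(\gamma)}}(n,N)\asymp\frac1T\quad\text{for }1<\gamma<2 .$$

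**Assumption on the loss.** A function $\ell$ is *admissible* if $\ell(z,x)=\langle\psi(z),\varphi(x)\rangle_{\mathcal H}$, where $\mathcal H$ is a separable Hilbert space, $\psi$ is continuous and $\varphi$ is Hölder continuous with some positive exponent. This is the embedding assumption of [1, 3], with continuity of $\varphi$ strengthened to Hölder continuity.

**Theorem 3.2 (General losses).** *For all $n,N\ge1$, the following hold.*

*(a) Every admissible loss satisfies $R_\ell(n,N)\le CT^{-1/2}$.*

*(b) Some admissible $C^\infty$ loss, independent of $n$ and $N$, satisfies $R_\ell(n,N)\ge cT^{-1/2}$.*

*(c) The Euclidean loss and $\ell^{(1)}$ are admissible. If $\mathcal Z\ne\emptyset$, both satisfy $R_\ell(n,N)\ge c/n$.*

Consider the two losses used in [1], with $n$ fixed and $N\to\infty$. The minimax risk tends to zero for the Euclidean loss exactly when $\mathcal Z=\emptyset$, and for the MSE exactly when $0\notin\mathcal Z$.

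We next compare with (2). Let $\kappa$ be a bounded kernel on $[\mathcal Y]$ with reproducing kernel Hilbert space $\mathcal G$, and let $y'$ be an independent copy of $y$. The quantities used in [1] are

$$q=\frac{\sum_{p,p'}\mathbb E\big[\kappa(y_p,y_{p'})^2-\kappa(y_p,y'_{p'})^2\big]}{|P|\,\sup_v\kappa(v,v)},\qquad g^\star(v)=\int\varphi\,d\pi_v .$$

For a fixed kernel and loss, [1, Thm. A.5] asserts (2) with a constant at most proportional to $\|g^\star\|_{\mathcal G\otimes\mathcal H}$. We use this version because the Sobolev hypothesis of [1, Thm. 3.1] cannot hold as written: a conditional density on a cube is never square integrable over $[\mathcal X]\times[\mathcal Y]$ when $[\mathcal Y]$ has infinite volume.

**Theorem 3.3 (Counterexample).** *Let $\ell$ be the Euclidean loss and suppose that $\mathcal Z$ contains a non-zero frequency. There are a bounded continuous kernel $\kappa$ and, for each $N$, priors $(\rho_a)_{a\in[0,1]}$ in $\mathcal L_N$ such that:*

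- *$q$ and $\|g^\star\|_{\mathcal G\otimes\mathcal H}$ are bounded uniformly in $a$ and $N$;*
- *every estimator has excess risk at least $c/n$ under some $\rho_a$.*

*For large $N$, this remains true if the estimator and the optimal rule must both satisfy $\|y-B\mathbf x(y)\|\le2\sigma\sqrt{\dim y}$ whenever that constraint is feasible.*

Letting $m,N\to\infty$ with $n$ fixed contradicts (2).

**Effect of patch correlation.** Between-locality restricts the posterior of each clean patch separately, and $q$ depends only on $y$. Neither detects a wave that runs through the whole image and is erased by $B$. Each training image gives only one observation of whether that wave is present. When $\mathcal Z=\emptyset$ no such wave exists, and our upper bounds do not involve $q$.

**Effect of the loss.** A hidden wave with a symmetric random phase changes the shape of the posterior, and with it the optimal Euclidean prediction. It leaves the posterior mean unchanged. Theorem 3.1 shows that no other local prior can slow down the MSE either, as long as $0\notin\mathcal Z$.

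## 4 Algorithm

We now describe the estimator for the MSE when $0\notin\mathcal Z$ and $N>4r$. Let $\mu(v)$ be the mean of $\pi_v$. For an array $v$ on $V$, with patches $v_t=(v(t+j))_{j\in W}$, define

$$F(v)=\sum_{t\in K}b_t\,\mu(v_t), \tag{4}$$

where matrices act on each pixel of a patch. This is the posterior mean of a patch of $Bx$. It can be learned at the rate $1/(n|P|)$ for every $B$ (Lemma A.3).

To pass from $F$ to $\mu$ we must undo $B$, although $B$ has zeros. The idea is to paste the test patch onto a blank canvas. By locality, the restoration of that canvas is constant outside a bounded region. Such images form a finite-dimensional space, and $B$ is injective on it.

For $v\in[\mathcal Y]$, let $\bar v$ be its extension by zero to $\mathbb Z^2$, and put $v^t=(\bar v(t+j))_{j\in V}$.

**Lemma 4.1 (Inversion on a blank canvas).** *If $0\notin\mathcal Z$, there are matrices $\Gamma_t$, depending only on $B$ and $W$, such that any functions $\mu$ and $F$ related by (4) satisfy*

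$$\mu(v)=\widehat B(0)^{+}F(0)+\sum_{t\in W+V}\Gamma_t\big(F(v^t)-F(0)\big), \tag{5}$$

*where $\widehat B(0)^+$ is a left inverse of $\widehat B(0)$.*

**Algorithm 1.** Let $P^\circ=\{p:\ p+K\subset P\}$.

1. Let $\widehat F(v)$ be the average of the patches $(Bx^{(l)})|_{p+D}$ over $l\le n$ and $p\in P^\circ$, with weights proportional to $h_{p+V}(v,x^{(l)})$.
2. Define $\widehat\mu$ by (5), with $\widehat F$ in place of $F$.
3. Given $y$, return a minimizer over $z\in\mathcal X$ of $\sum_{p\in P}\|z_p-\widehat\mu(y_p)\|^2$.

## 5 Examples

**Denoising.** Here $\widehat B=I$, so every rate in the table improves with $|P|$.

**Non-blind deblurring.** A normalized grey-level blur has $\widehat B(0)=1$, so its MSE rate is always $1/(n|P|)$. A box blur of width at least two has zeros and lies in the second row.

Now consider a blur with three positive weights summing to one, placed at $(0,0)$, $(1,0)$ and $(0,1)$. Its transfer function vanishes somewhere exactly when the weights are the sides of a possibly flat triangle. One large image therefore suffices for the Euclidean loss if and only if some weight exceeds $1/2$.

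For equal weights, the zero at $(2\pi/3,-2\pi/3)$ has an invertible real Jacobian. By the implicit function theorem it survives all small perturbations of the $b_t$. The second row thus contains an open set of blurs.

**Upsampling and periodic inpainting.** Group the pixels of each period into one multichannel pixel, so that patches move by whole periods. Then $k'<k$, every frequency lies in $\mathcal Z$, and the third row applies.

## 6 Conclusion

Under between-locality and Gaussian noise, the zeros of the forward operator determine whether patches can replace training images, and the MSE has a weaker requirement than the neighbouring power losses. The proofs use exact locality, and we claim nothing for approximately local priors. The results concern scaling in $n$ and $|P|$; our constants are very large for small noise or large patches. For the Euclidean and absolute losses we have located the threshold for consistency, but have not determined the exact rates in general.

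## Organization of the Appendix

Appendix A proves the upper bounds. Appendix B proves the lower bounds and Theorem 3.3.

## A Theoretical Analysis of the Estimators

**Notation.** We write $\pi_vf=\int f\,d\pi_v$, and $\operatorname{avg}_p$ for the average over $P$. The symbol $C_v$ stands for $e^{C(1+\|v\|)}$, where $C$ may change from line to line.

If $S$ is a translate of $W$ or $V$, then $h_S(v,\cdot)$ takes values in $[1/C_v,C_v]$ and is $C_v$-Lipschitz. Since $y_p$ is a bounded vector plus Gaussian noise, $\mathbb E\,C_{y_p}\le C$. The test image is independent of the training set. Hence a mean-square bound $C_v/T$ at every fixed $v$ gives the bound $C/T$ at $v=y_p$.

### A.1 Conditional centring

For $\rho\in\mathcal L_N$, Bayes' formula at any one position $p_0$ gives a version of $\pi$ that is continuous in $v$:

$$\pi_vf=\frac{\mathbb E[h_{p_0+W}(v,x)f(x_{p_0})]}{\mathbb E[h_{p_0+W}(v,x)]}.$$

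Every $y_p$ has a positive density, so this version is valid at all positions. We use it throughout.

**Lemma A.1.** *Let $\rho\in\mathcal L_N$, $p\in P$ and $p+W\subset S\subset P+W$, and put $S^c=(P+W)\setminus S$. For every array $v$ on $S$ and every bounded measurable $f$,*

$$\mathbb E\Big[h_S(v,x)\big(f(x_p)-\pi_{v_p}f\big)\ \Big|\ (Bx)|_{S^c}\Big]=0 .$$

*Proof.* By Bayes' formula and between-locality,

$$\mathbb E\big[h_{S^c}(v',x)\,h_S(v,x)\,(f(x_p)-\pi_{v_p}f)\big]=0$$

for almost every $(v,v')$, and by continuity for all of them.

Fix $v$, put $U=(Bx)|_{S^c}$, and let $G(U)$ be the conditional expectation in the statement. As $v'$ varies, the identity says that the compactly supported signed measure $G(u)e^{-\|u\|^2/2\sigma^2}\,\mathbb P(U\in du)$ has zero Laplace transform. This measure therefore vanishes, and $G(U)=0$ almost surely. ∎

The lemma extends to Hilbert-valued $f$, one coordinate at a time.

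### A.2 Variance bound

**Lemma A.2.** *Let $\varphi:[\mathcal X]\to\mathcal H$ be Hölder continuous, and put $\widehat g(v)=\sum_{l,p}\alpha_{l,p}(v)\varphi(x_p^{(l)})$. For every $\rho\in\mathcal L_N$ and every $v$,*

$$\mathbb E\|\widehat g(v)-\pi_v\varphi\|^2\le C_v/T .$$

*Proof.* Put $\xi_p=h_{p+W}(v,x)(\varphi(x_p)-\pi_v\varphi)$. Then $\xi_p=\Xi(x|_{p+V})$ for a function $\Xi$ whose supremum norm and Hölder constant are at most $C_v$. Lemma A.1 gives $\mathbb E\xi_p=0$. The denominator of the weights is at least $n|P|/C_v$, and the training images are independent. Hence

$$\mathbb E\|\widehat g(v)-\pi_v\varphi\|^2\le\frac{C_v}{n|P|^2}\sum_{p,p'\in P}\big|\mathbb E\langle\xi_p,\xi_{p'}\rangle\big|. \tag{6}$$

This is at most $C_v/n$, which settles the case $\mathcal Z\neq\emptyset$.

Suppose that $\mathcal Z=\emptyset$. Then $(\widehat B^*\widehat B)^{-1}\widehat B^*$ is real analytic on the torus, so its Fourier coefficients satisfy $\|a_t\|\le Ce^{-c|t|}$. They are real matrices. If $\bar x$ is $x$ extended by zero, then

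$$x(i)=\sum_{j\in\mathbb Z^2}a_{j-i}\,(B\bar x)(j),\qquad i\in\Lambda .$$

The sequence $B\bar x$ is bounded and agrees with $Bx$ on $P+W$.

Fix $p$ and $p'$. Define $\tilde x(i)$ by keeping only the terms with $j\in(P+W)\setminus(p+W)$ and clipping the result to $[-1,1]^k$. Let $\partial(p')$ be the distance from $p'$ to $\mathbb Z^2\setminus P$. For $i\in p'+V$, each discarded $j$ is at distance at least $\min(|p-p'|,\partial(p'))-C$ from $i$. Therefore

$$\|\tilde x(i)-x(i)\|\le C\big(e^{-c|p-p'|}+e^{-c\,\partial(p')}\big).$$

The image $\tilde x$ is a function of $Bx$ outside $p+W$, so Lemma A.1 gives $\mathbb E\langle\xi_p,\Xi(\tilde x|_{p'+V})\rangle=0$. By Hölder continuity of $\Xi$,

$$|\mathbb E\langle\xi_p,\xi_{p'}\rangle|\le C_v\big(e^{-c|p-p'|}+e^{-c\,\partial(p')}\big).$$

The same bound holds with $p$ and $p'$ exchanged. We may thus replace the last term by the geometric mean $e^{-c\partial(p)/2}e^{-c\partial(p')/2}$. Since $\sum_pe^{-c\partial(p)/2}\le CN$, the double sum in (6) is at most $C_vN^2=C_v|P|$. ∎

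### A.3 Upper bounds for the estimator (3)

Let $\Omega(z\mid v)=\pi_v\ell(z,\cdot)$, and let $\mathbf x^\star(y)$ minimize $\operatorname{avg}_p\Omega(z_p\mid y_p)$ over $\mathcal X$. The *regret* of $z\in\mathcal X$ at $y$ is the value of this average minus its minimum. Excess risk is expected regret. Since $\widehat{\mathbf x}$ minimizes (3), its regret is at most

$$\operatorname{avg}_p\Big[(\Omega-\widehat\Omega)(\widehat{\mathbf x}_p\mid y_p)-(\Omega-\widehat\Omega)(\mathbf x^\star_p\mid y_p)\Big]. \tag{7}$$

**Proof of Theorem 3.2(a).** As in the comparison inequality of [3], (7) is at most $2\sup\|\psi\|\operatorname{avg}_p\|\widehat g(y_p)-\pi_{y_p}\varphi\|$. Apply Lemma A.2. ∎

**Admissibility in Theorem 3.2(c).** By Schoenberg's theorem [12], there is a map $\Phi$ from Euclidean space to a Hilbert space with $\Phi(0)=0$ and $\|\Phi(z)-\Phi(x)\|^2=\|z-x\|$. It is $\frac12$-Hölder, and

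$$\|z-x\|=\|z\|+\|x\|-2\langle\Phi(z),\Phi(x)\rangle .$$

So the Euclidean loss is admissible. The loss $\ell^{(1)}$ is a sum of one-dimensional Euclidean losses. ∎

**The bound $R_{\ell^{(\gamma)}}\le C/T$ for $1<\gamma\le2$.** We first check that each partial derivative of $\ell^{(\gamma)}$ in $z$ is admissible. This is clear for $\gamma=2$.

For $\gamma<2$, multiply $\operatorname{sign}(t)|t|^{\gamma-1}$ by a smooth cutoff equal to $1$ on $[-2,2]$ and supported in $(-\pi,\pi)$. The Fourier coefficients of the product satisfy $|c_j|\le C(1+|j|)^{-\gamma}$. The series $\sum_jc_je^{\mathrm ij(z-x)}$ factors through $\varphi(x)=(|c_j|^{1/2}e^{\mathrm ijx})_j$, with $\psi$ equal to $\varphi$ up to phases. Moreover,

$$\|\varphi(x)-\varphi(x')\|^2\le\sum_j|c_j|\min(4,j^2|x-x'|^2)\le C|x-x'|^{\gamma-1}.$$

Now put $\epsilon(v)=\sup_z\|\nabla_z(\widehat\Omega-\Omega)(z\mid v)\|$. Lemma A.2, applied to each partial derivative, gives $\mathbb E\,\epsilon(v)^2\le C_v/T$.

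Let $\Delta=\operatorname{avg}_p\|\widehat{\mathbf x}_p-\mathbf x_p^\star\|^2$. The function $|t|^\gamma$ is strongly convex on $[-2,2]$, so the regret is at least $c\Delta$. By (7), it is at most $(\Delta\operatorname{avg}_p\epsilon(y_p)^2)^{1/2}$. It is therefore at most $C\operatorname{avg}_p\epsilon(y_p)^2$, whose expectation is at most $C/T$. ∎

### A.4 Analysis of Algorithm 1

**Lemma A.3.** *Let $N>4r$. For every $B$, every $\rho\in\mathcal L_N$ and every array $v$ on $V$,*

$$\mathbb E\|\widehat F(v)-F(v)\|^2\le C_v/(n|P|).$$

*Proof.* For $p\in P^\circ$, put $\zeta_p=h_{p+V}(v,x)\big((Bx)|_{p+D}-F(v)\big)$. Since $(Bx)|_{p+D}=\sum_tb_tx_{p+t}$,

$$\zeta_p=\sum_{t\in K}b_t\,h_{p+V}(v,x)\big(x_{p+t}-\mu(v_t)\big).$$

Apply Lemma A.1 to each position $p+t\in P$, with the same set $S=p+V$. It shows that $\zeta_p$ is centred given $Bx$ outside $p+V$.

On the other hand, $\zeta_{p'}$ is a function of $(Bx)|_{p'+V}$. So $\mathbb E\langle\zeta_p,\zeta_{p'}\rangle=0$ whenever $p+V$ and $p'+V$ are disjoint. At most $C|P|$ pairs remain, and $|P^\circ|\ge|P|/4$. Conclude as in (6). ∎

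**Proof of Lemma 4.1.** The operator $B$ is injective on finitely supported sequences $u:\mathbb Z^2\to\mathbb R^k$. Indeed, $Bu=0$ gives $\widehat B(\omega)\sum_tu(t)e^{-\mathrm i\omega\cdot t}=0$. As $\widehat B(\omega)$ is injective near $0$, this trigonometric polynomial vanishes on an open set, and so $u=0$.

If $u$ is supported in $W+W$, then $Bu$ is supported in $W+V$. A left inverse of this finite-dimensional map gives matrices $\Gamma_t$ such that

$$u(0)=\sum_{t\in W+V}\Gamma_t(Bu)(t)$$

for all such $u$.

Take $u(t)=\mu(\bar v_t)-\mu(0)$, one pixel of the patch at a time. It vanishes outside $W+W$, because $\bar v_t=0$ there. By (4), $(Bu)(t)=F(v^t)-F(0)$ and $F(0)=\widehat B(0)\mu(0)$. Since $u(0)=\mu(v)-\mu(0)$, we obtain (5). ∎

**The bound $R_{\ell^{(2)}}\le C/T_0$.** If $0\in\mathcal Z$ or $N\le4r$, the bound $C/n$ of Appendix A.3 suffices.

Otherwise, (5) has a bounded number of terms, and $\|v^t\|\le\|v\|$. Lemma A.3 thus gives $\mathbb E\|\widehat\mu(v)-\mu(v)\|^2\le C_v/(n|P|)$. The image $\mathbb E[x\mid y]$ belongs to $\mathcal X$ and has patches $\mu(y_p)$, so it is a competitor in step 3. By the triangle inequality, the regret satisfies

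$$\operatorname{avg}_p\|\widehat{\mathbf x}_p-\mu(y_p)\|^2\le4\operatorname{avg}_p\|\widehat\mu(y_p)-\mu(y_p)\|^2 .$$

Take expectations. ∎

## B Lower Bounds

### B.1 Two families of local priors

**Gibbs priors.** Let $\mathbf e$ be a coordinate vector of $\mathbb R^k$, let $0<\eta\le\frac12$, and let $\nu$ be a law on $\{-1,0,1\}$. Define an image $u(i)=\eta s_i\mathbf e$ by

$$\mathbb P(s)\ \propto\ e^{\|Bu\|^2/2\sigma^2}\prod_{i\in\Lambda}\nu(s_i). \tag{8}$$

The first factor cancels the quadratic term of the likelihood, as in a convolutional restricted Boltzmann machine [13]. Given $y=Bu+\varepsilon$, the $s_i$ are therefore independent, with laws proportional to $\nu(s)e^{sH_i}$, where

$$H_i=\eta\sigma^{-2}\langle\mathbf e,(B^\top y)(i)\rangle .$$

Because $D+K\subset W$, the vector $(H_{p+i})_{i\in D}$ is a fixed linear function of $y_p$. Thus (8) belongs to $\mathcal L_N$.

Under (8), the law of $s_i$ given the other sites depends on a bounded number of them. It equals $\nu$ up to factors $1+O(\eta^2)$. Let $c_{ij}$ be the largest change of this law, in total variation, caused by changing $s_j$. We always take $\eta$ small enough, independently of $N$ and $\nu$, that $\sum_jc_{ij}\le\frac12$ for all $i$. Under this condition, Wu's inequality [14, Thm. 2.1] states that every function $G$ satisfies

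$$\operatorname{Var}G(s)\le2\sum_{i\in\Lambda}\mathbb E\operatorname{Var}\big(G(s)\mid s_j,\ j\ne i\big). \tag{9}$$

**Hidden waves.** If $\omega\in\mathcal Z$, take a non-zero $\mathbf v\in\ker\widehat B(\omega)$. Scale it so that a coordinate of largest modulus equals $1$, and let $\mathbf e$ be that coordinate vector. With $\vartheta$ uniform on the circle, put

$$f(i)=\operatorname{Re}\big(e^{\mathrm i(\omega\cdot i+\vartheta)}\mathbf v\big).$$

Then $Bf=0$ and $\langle\mathbf e,f(i)\rangle=\cos(\omega\cdot i+\vartheta)$. The law of $f_p$ is symmetric and does not depend on $p$. Let $\rho_a$ be the law of

$$x=u+\tfrac12Af, \tag{10}$$

where $u$ follows (8), $A$ is Bernoulli with parameter $a$, and $u,A,f$ are independent. The pair $(A,f)$ is independent of $(u,y)$. Hence the posterior of $x_p$ is that of $u_p$ convolved with a fixed law, and $\rho_a\in\mathcal L_N$.

### B.2 Two testing lemmas

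Both lemmas are forms of Le Cam's two-point method [15].

**Lemma B.1.** *Let $\rho_\pm\in\mathcal L_N$, and let $\mathbb Q_\pm$ be the corresponding joint laws of the training set and the test input $y$. Suppose that they are at total variation distance at most $\frac14$. Suppose also that the two regrets of every $z$ at $y$ sum to at least $\Delta\chi(y)$, where $0\le\chi\le1$ and $\mathbb E_+\chi\ge\frac12$. Then $R_\ell\ge\Delta/8$.*

*Proof.* The two excess risks sum to at least $\Delta\int\chi\,d(\mathbb Q_+\wedge\mathbb Q_-)\ge\Delta(\frac12-\frac14)$. ∎

**Lemma B.2.** *Let $\ell$ be bounded. Let $\mathcal E_a$ be the risk under (10), and let $M(a)$ be its infimum over a fixed class of rules. Suppose that*

$$M(\tfrac13)-\tfrac23M(0)-\tfrac13M(1)\ge c_0>0, \tag{11}$$

*with $c_0$ independent of $N$. Then every estimator with values in that class has excess risk at least $c/n$ under some $\rho_a$.*

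*Proof.* The risk $\mathcal E_a$ is affine in $a$, so $M$ is concave and $C$-Lipschitz. Divide $[\tau,1-\tau]$ into $3J$ equal intervals with endpoints $a_0,\dots,a_{3J}$, and put $\Delta_j=2M(a_j)-M(a_{j-1})-M(a_{j+1})$. For a small constant $\tau>0$, the Lipschitz property and summation by parts give

$$\frac{c_0}2\le M(a_J)-\tfrac23M(a_0)-\tfrac13M(a_{3J})=\sum_{j=1}^{3J-1}\min\Big(\frac{2j}3,\,J-\frac j3\Big)\Delta_j .$$

The weights sum to $J^2$, so some $\Delta_j$ is at least $c_0/(2J^2)$.

Under $a_{j-1}$ and $a_{j+1}$, the excess risks of any rule $\mathbf x$ in the class sum to

$$2\mathcal E_{a_j}(\mathbf x)-M(a_{j-1})-M(a_{j+1})\ge\Delta_j .$$

The training set depends on $a$ only through $n$ Bernoulli variables. Its two laws therefore have Kullback–Leibler divergence at most $Cn/J^2$. With $J=\lceil C'\sqrt n\rceil$ and $C'$ large, their total variation distance is at most $\frac12$. One of the two expected excess risks is then at least $\Delta_j/4\ge c/n$. ∎

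### B.3 Bounds in terms of $n|P|$, valid for every $B$

Use (8) with $\nu_\theta(s)\propto\nu_0(s)e^{\theta s}$ or $\nu_\theta(s)\propto\nu_0(s)e^{\theta s^2}$. These priors form an exponential family in $\theta$. By (9), its sufficient statistic has variance at most $2|\Lambda|$ for all $\theta$. The divergence between the priors at $\theta=\pm\delta$ is thus at most $4\delta^2|\Lambda|$.

Take $\delta=c(n|P|)^{-1/2}$ with $c$ small. Pinsker's inequality for $n+1$ images gives the total variation condition of Lemma B.1. Let $\chi(y)$ be the fraction of $p\in P$ with $|H_p|\le C_1$. By Markov's inequality, $\mathbb E\chi\ge\frac12$ for a large constant $C_1$.

**Power losses, $1<\gamma\le2$.** Take $\nu_\theta(s)\propto e^{\theta s}$ on $\{-1,1\}$. The conditional risk is a sum of one-dimensional problems, one for each pixel and channel.

The problem at pixel $p\in P$ and channel $\mathbf e$ has weight at least $1/|P|$. It is strongly convex, with minimizer $\eta\tanh\big((H_p+\theta)/(\gamma-1)\big)$. When $|H_p|\le C_1$, the minimizers for $\theta=\pm\delta$ are at least $c\delta$ apart. The regrets therefore sum to at least $c\delta^2\chi(y)$, and Lemma B.1 gives

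$$R_{\ell^{(\gamma)}}\ge c/(n|P|).$$

**A smooth loss.** Let $\beta_1:[-1,1]\to[-1,1]$ be smooth, equal to $-1$ on $[-1,-\frac12]$ and to $1$ on $[\frac12,1]$. Let $\beta_2(t)=\cos2\pi t$. For patches $z$ and $x$, evaluate $\beta_1$ and $\beta_2$ at $\langle\mathbf e,z(0)\rangle$, put $s=\langle\mathbf e,x(0)\rangle/\eta$, and define

$$\ell_0(z,x)=\beta_1\,(2s^2-1)+(1+\beta_1)(\beta_2^2-2\beta_2s).$$

This loss is smooth and admissible. Different patches use different pixels of the prediction, so the conditional risk decouples over $p$.

If $s$ has posterior moments $m_1\in[-1,1]$ and $m_2$, the conditional risk of a patch is

$$\beta_1Q-m_1^2+(1+\beta_1)(\beta_2-m_1)^2,\qquad Q=2m_2-1-m_1^2 .$$

The pair $(\beta_1,\beta_2)$ takes every value in $\{\pm1\}\times[-1,1]$. The minimum is therefore $-|Q|-m_1^2$, and the regret of the patch is at least $|Q|+\beta_1Q$. If two priors give $Q\ge\Delta$ and $Q\le-\Delta$, these regrets sum to at least $2\Delta$.

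Take $\nu_\theta$ proportional to $(e^\theta,2,e^\theta)$ on $(-1,0,1)$. Then

$$m_1=\frac{\sinh H_p}{\cosh H_p+e^{-\theta}},\qquad m_2=\frac{\cosh H_p}{\cosh H_p+e^{-\theta}},\qquad Q=\frac{1-e^{-2\theta}}{(\cosh H_p+e^{-\theta})^2}.$$

For $\theta=\pm\delta$ the regrets sum to at least $c\delta\chi(y)$. Hence $R_{\ell_0}\ge c(n|P|)^{-1/2}$.

### B.4 Bounds in terms of $n$

In the first two constructions $y$ is pure noise. We take $\delta=cn^{-1/2}$ with $c$ small and apply Lemma B.1 with $\chi=1$.

**The smooth loss, when $\mathcal Z\neq\emptyset$.** Let $x=\sqrt2\,\eta Af$, where $A$ is Bernoulli with parameter $(1\pm\delta)/2$. Then $m_1=0$ and $Q=\pm\delta$, so $R_{\ell_0}\ge cn^{-1/2}$. Together with Appendix B.3, this proves Theorem 3.2(b).

**The MSE and the Euclidean loss, when $0\in\mathcal Z$.** Let $x^0\in\mathcal X$ be a non-zero constant image with $Bx^0=0$. Let $x=x^0$ with probability $(1\pm\delta)/2$, and $x=-x^0$ otherwise.

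The posterior means are $\pm\delta x^0$, so the MSE regrets sum to at least $2\delta^2\|x_p^0\|^2$. Thus $R_{\ell^{(2)}}\ge c/n$, which completes the MSE part of Theorem 3.1.

For the Euclidean loss, the two conditional risks sum to at least $2\|x^0_p\|$, and each has minimum at most $(1-\delta)\|x_p^0\|$. Thus $R_\ell\ge cn^{-1/2}$.

**Power losses with $1\le\gamma<2$, when $\mathcal Z\neq\emptyset$.** Use (10) with $\nu(1)=\frac14$ and $\nu(0)=\frac34$. Put

$$G_0(t)=|t|^\gamma,\qquad G_1(t)=\mathbb E\,|t-\tfrac12\cos\vartheta|^\gamma,\qquad G_a=(1-a)G_0+aG_1 .$$

The conditional risk at pixel $p$ and channel $\mathbf e$ is $(1-\lambda)G_a(z)+\lambda G_a(z-\eta)$, where $\lambda=e^{H_p}/(3+e^{H_p})$.

The function $G_1$ is even and convex. It is smooth near $0$, because the law of $\frac12\cos\vartheta$ has a smooth density near $0$ and $|t|^\gamma$ is smooth elsewhere. Also $G_1''(0)>0$, since it is the integral of that density against the positive measure $(|t|^\gamma)''$.

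Suppose that $H_p=0$. For $a=1$ and small $\eta$, the unique minimizer is $\eta/4+O(\eta^2)$. For $a=0$ it is $\eta/(1+3^{1/(\gamma-1)})$, or $0$ if $\gamma=1$. Since $\gamma\ne2$, we can fix a small $\eta$ for which these differ.

For this one-dimensional problem, the left side of (11) is then positive. By continuity it is at least $c$ whenever $|H_p|\le c$. That event has probability at least $c$, since the density of $y_p$ is bounded below near the origin, uniformly in $N$. The other pixels and channels contribute non-negative terms, by concavity. Summing over pixels proves (11), and Lemma B.2 gives $R_{\ell^{(\gamma)}}\ge c/n$. This completes Theorem 3.1.

**The Euclidean loss, when $\mathcal Z$ contains some $\omega\ne0$.** If $\omega\in\{0,\pi\}^2$, modify the wave by taking $\mathbf v$ real and $\vartheta$ uniform on $\{0,\pi\}$. The properties listed in Appendix B.1 still hold.

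Since $d\ge2$, the patch $f_p$ contains the values $\cos\vartheta'$, $\cos(\vartheta'+\omega_1)$ and $\cos(\vartheta'+\omega_2)$, where $\vartheta'=\omega\cdot p+\vartheta$. They never vanish together, and with positive probability they are not all equal. Hence $\|f_p\|\ge c$, and $f_p$ is non-constant with positive probability.

Use (10) with $\nu(1)=\lambda_0=1/(16d^2)$ and $\nu(0)=1-\lambda_0$. The constants in the next two steps do not depend on $\eta$.

*Step 1: the rule $0$ is nearly optimal for $a=\frac13$.* Suppose that $|H_i|\le1$ on $p+D$. Then $\mathbb P(u_p\ne0\mid y)\le d^2\lambda_0e<\frac14$, so

$$\mathbb E\big[\|z_p-u_p\|-\|u_p\|\ \big|\ y\big]\ge\tfrac34\|z_p\|-\tfrac14\|z_p\|=\tfrac12\|z_p\| .$$

The condition on the $H_i$ can fail only if $\|y_p\|\ge c/\eta$, which has probability $O(\eta^3)$.

For a rule $\mathbf x$, let $I=\mathbb E\operatorname{avg}_p\|\mathbf x(y)_p\|$. We have shown that $\mathcal E_0(\mathbf x)-\mathcal E_0(0)\ge I/2-C\eta^3$. The triangle inequality gives $\mathcal E_1(\mathbf x)-\mathcal E_1(0)\ge-I$. Combining these with weights $\frac23$ and $\frac13$,

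$$M(\tfrac13)\ge\mathcal E_{1/3}(0)-C\eta^3 . \tag{12}$$

*Step 2: the prior mean does better for $a=1$.* The function $G(z)=\mathbb E\|z+f_p/2\|$ is even and smooth near $0$. Its Hessian at $0$ is

$$\Sigma=\mathbb E\Big[\frac2{\|f_p\|}\Big(\mathrm{Id}-\frac{f_pf_p^\top}{\|f_p\|^2}\Big)\Big].$$

Let $\mathbf 1$ be the constant patch with value $\mathbf e$. Then $\mathbf 1^\top\Sigma\mathbf 1>0$, because $f_p$ is not almost surely a multiple of $\mathbf 1$. By Appendix B.1, $\mathbb Eu_p=\eta\lambda_0\mathbf 1+O(\eta^3)$. Taylor's formula gives

$$\mathcal E_1(0)-\mathcal E_1(\mathbb Eu)=\operatorname{avg}_p\mathbb E\big[G(u_p)-G(u_p-\mathbb Eu_p)\big]=\tfrac12\eta^2\lambda_0^2\,\mathbf 1^\top\Sigma\mathbf 1+O(\eta^3). \tag{13}$$

Finally, $M(0)\le\mathcal E_0(0)$ and $M(1)\le\mathcal E_1(\mathbb Eu)$. By (12) and (13), the left side of (11) is at least $c\eta^2-C\eta^3$. Fix $\eta$ small and apply Lemma B.2. This completes Theorem 3.2(c). ∎

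### B.5 Proof of Theorem 3.3

We use the priors of the last construction, for which the bound $c/n$ has just been proved.

*The norm of $g^\star$.* For $s\in\{0,1\}^D$, let $\lambda_s(v)$ be the posterior probability that $u_p=\eta s\mathbf e$ given $y_p=v$. These functions are continuous and do not depend on $a$ or $N$. For any bounded continuous kernel $\kappa_0$, such as the Laplacian kernel, set

$$\kappa(v,v')=\kappa_0(v,v')+\sum_s\lambda_s(v)\lambda_s(v').$$

Each $\lambda_s$ has norm at most $1$ in $\mathcal G$. Since $g^\star(v)=\sum_s\lambda_s(v)\,\mathbb E\varphi(\eta s\mathbf e+Af_p/2)$, we get $\|g^\star\|_{\mathcal G\otimes\mathcal H}\le2^{d^2}\sup\|\varphi\|$.

*The constant $q$.* The numerator of $q$ is the variance of $Y=\sum_p\kappa(y_p,\cdot)\otimes\kappa(y_p,\cdot)$ in $\mathcal G\otimes\mathcal G$. Changing one $s_i$ or one noise coordinate changes $Y$ by at most $C$ in norm. Write

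$$\operatorname{Var}Y=\mathbb E\operatorname{Var}(Y\mid\varepsilon)+\operatorname{Var}\mathbb E(Y\mid\varepsilon).$$

Apply (9) to the first term and the Efron–Stein inequality to the second, coordinate by coordinate in an orthonormal basis. This gives $\operatorname{Var}Y\le C|\Lambda|$, so $q\le C$.

*The constraint.* Restricting the class of rules preserves (12). For $z\in\{0,\mathbb Eu\}$,

$$\|y-Bz\|\le\|\varepsilon\|+C\eta\sqrt{\dim y}.$$

Choose $\eta$ so that also $C\eta\le\sigma/2$. Both rules are then feasible with probability tending to one as $N\to\infty$. Modifying them on the remaining event changes their risks by $o(1)$. So (11) holds for the constrained class when $N$ is large, and Lemma B.2 applies. ∎
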